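\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\relu}{\mathrm{ReLU}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\title{Realization of Oriented Matroids by the Sign Sequences of ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign sequences of a single ReLU layer form a realizable affine oriented matroid. We ask which non-realizable ones appear when more layers are allowed. We show that every simple arrangement of $n$ pseudolines becomes the bent hyperplane arrangement of a ReLU network on a rectangle once each pseudoline is replaced by two parallel copies. The network is explicit and has $n$ layers. Depth cannot be traded for width: some arrangements of $n$ pseudolines require more than $n^{1/14}/10$ layers, however many copies are used. Some arrangements are also impossible at every depth if each neuron must draw its own pseudoline. Finally, the doubling theorem is special to the plane. In each input dimension $d\geq3$, some arrangements of $n$ pseudohyperplanes require at least a constant times $n^{d/2}/\sqrt{\log n}$ neurons. Thus a bounded number of neurons per element suffices for all uniform oriented matroids of a given rank exactly when that rank is at most three.
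\end{abstract}

\section{Introduction}

A ReLU network cuts its input space into the cells of its canonical polyhedral complex \cite{GL}. Masden \cite{Masden} labels each cell by its \emph{sign sequence}, the vector in $\{-1,0,1\}^N$ recording the signs of the neurons. She proves that for almost every network these labels are distinct, are closed under the composition product of oriented matroid theory, and index the cubes of a complex dual to the polyhedral one, the \emph{sign sequence complex}. She also shows that the analogy has a limit. The labels of the regions need not determine those of the vertices, so the sign sequences of a network need not form an oriented matroid.

We ask the converse question: \emph{which oriented matroids are sign sequence complexes?}

For one layer the answer is the realizable ones. In the plane these are the stretchable pseudoline arrangements, which are a vanishing fraction of all arrangements \cite{GP,Alon} and are as hard to recognize as solvable systems of polynomial inequalities \cite{Mnev,Shor}. A neuron in a later layer has more freedom, because its zero set can bend. However, it can bend only where it crosses the zero set of an earlier neuron. Moreover, the weight responsible for a bend changes the neuron on an entire side of that earlier zero set, and so may create unwanted zeros far away. It is therefore not clear how much of the gap between lines and pseudolines depth can close.

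Our main contributions are the following.
\begin{itemize}
\item We realize every simple arrangement of $n$ pseudolines with two parallel bent hyperplanes per pseudoline and no others (Theorem \ref{thm:double}). The remaining neurons have constant sign on the domain and act as skip connections.
\item We prove that depth polynomial in $n$ is necessary, regardless of width and of the number of copies (Theorem \ref{thm:depth}). Depth thus divides the oriented matroids which are sign sequence complexes into infinitely many levels, of which the realizable ones are the first.
\item We prove that without copies and without neurons of constant sign, some pseudoline arrangements occur at no depth (Theorem \ref{thm:idle}).
\item We prove that in dimension three and above no bounded number of copies suffices (Theorem \ref{thm:dim}).
\end{itemize}

\section{Related work}

Bent hyperplane arrangements and their transversality properties are developed in \cite{GL}, and their sign sequences in \cite{Masden}. The relation between activation patterns and combinatorial type is examined further in \cite{FFW}. These papers start from a network and describe its complex. We know of no earlier work which starts from a non-realizable oriented matroid and asks for a network.

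Depth can often be recovered from the function which a network computes. In particular, Grillo and Mont\'ufar \cite{GM} obtain a depth hierarchy for generic parameters. Our lower bound uses only signs, and allows the function to change. It does not follow from counting regions, as in \cite{MPCB}, because a simple pseudoline arrangement has the same face numbers as a single generic layer. Nor is it an obstruction to representing a function, since two hidden layers compute every continuous piecewise linear function on the plane \cite{ABMM}.

Drawings of pseudolines under geometric restrictions have their own literature. Every arrangement can be drawn as a wiring diagram \cite{Goodman} or with convex polygonal chains \cite{EGSU}, while the approaching arrangements of \cite{FPS} form a large but proper subclass. None of these models confines the bends to crossings with earlier curves or constrains the equations of the curves.

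Our obstructions borrow several classical ideas. Warren's theorem \cite{Warren} was used to count realizable oriented matroids in \cite{GP,Alon}, and is a standard tool for networks \cite{BMM}. Independent local perturbation of a grid is the usual source of many oriented matroids \cite[Section 7.4]{OM}. Planting a random substructure in each edge of a dense hypergraph is a method of Ne\v{s}et\v{r}il and R\"odl \cite{NR}. In dimension four and above, convexity of linear regions is itself an obstruction, because a region of an oriented matroid need not be polytopal \cite{BG}. By Steinitz's theorem that obstruction is absent in dimension three, where Theorem \ref{thm:dim} already applies.

\section{Oriented matroids as sign sequence complexes}

This section and the next state the results and describe the ideas. Complete proofs are in the Appendix.

\subsection{Preliminaries}

A fully-connected ReLU network with $L$ \emph{layers} is a sequence of affine maps $A_t:\R^{n_{t-1}}\to\R^{n_t}$ for $1\leq t\leq L$, where $n_0=d$. Its \emph{neurons} in layer $t$ are the coordinates of
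$$A_t\circ\relu\circ A_{t-1}\circ\cdots\circ\relu\circ A_1,$$
regarded as functions on $\R^d$. They are the node maps of \cite{Masden}, and their zero sets are the \emph{bent hyperplanes}. An output node may be counted as a layer of width one or left out. We study the network on a convex open set $\Omega\subseteq\R^d$. All our lower bounds allow any such set, including $\R^d$.

\begin{defn}
A neuron is \textbf{idle} if its sign is constant on $\Omega$, and \textbf{working} otherwise. A network is \textbf{nondegenerate} if no $d$ of its neurons vanish together on a line segment.
\end{defn}

Almost every network of a given architecture is nondegenerate \cite{Masden}. Idle neurons contribute nothing to the cell decomposition of $\Omega$.

\begin{defn}
A \textbf{simple arrangement} of $n\geq d$ pseudohyperplanes in $\R^d$ is a uniform oriented matroid of rank $d+1$ on $\{1,\dots,n,\infty\}$. We identify it with the set $\A\subseteq\{-1,0,1\}^n$ of sign vectors of its affine cells, that is, of the covectors positive at $\infty$.
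\end{defn}

For $d=2$ this is a family of $n$ cooriented pseudolines, any two crossing once and no three concurrent.

\begin{defn}\label{def:real}
A \textbf{realization} of $\A$ is a nondegenerate network, a domain $\Omega$, and a partition of the working neurons into nonempty classes $B_1,\dots,B_n$, such that:
\begin{enumerate}
\item[(R1)] for every choice of $f_i\in B_i$, the set of sign vectors of $(f_1,\dots,f_n)$ on $\Omega$ is $\A$;
\item[(R2)] distinct neurons of one class are parallel: each has constant nonzero sign on the zero set of the other in $\Omega$.
\end{enumerate}
Its \textbf{size} is the number of working neurons. It is \textbf{exact} if its size is $n$.
\end{defn}

In an exact realization, the sign sequences on $\Omega$ are precisely $\A$ once the constant coordinates are dropped. Copies do not help a single layer, since (R1) then says that $\A$ comes from hyperplanes.

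\subsection{Realizing every pseudoline arrangement}

\begin{theorem}\label{thm:double}
Let $\A$ be a simple arrangement of $n$ pseudolines.
\begin{enumerate}
\item $\A$ has a realization in which every class has two neurons.
\item $\A$ is a subarrangement of a simple arrangement of $2n$ pseudolines which has an exact realization.
\end{enumerate}
In both cases $\Omega$ is a rectangle, and the network has $n$ layers of width at most $2n+2$.
\end{theorem}

The proof has two parts. The first shows that a polygonal drawing comes from a network if each curve bends only on earlier curves, and each bend is small compared with the angle of the crossing. Small bends need only small weights, and small weights create no unwanted zeros.

The second part draws the doubled arrangement with arbitrarily small bends. Each straight piece of a curve is made much steeper than the later curves which cross it. Those curves can then be redirected at almost no cost. For the construction to continue on both sides of the piece, they must arrive with rapidly increasing gaps between them and leave with rapidly decreasing gaps. The strip between the two copies is where one spacing is exchanged for the other.

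\section{Obstructions to realization}

Theorem \ref{thm:double} uses many layers, idle neurons, and a two-dimensional input. We consider these in turn.

\subsection{Depth}

\begin{theorem}\label{thm:depth}
Let $M\geq10$ be an integer and $n=M^{14}$. There is a simple arrangement of $n$ pseudolines every realization of which, of any size, has more than $M/10$ layers. This remains true if (R2) is dropped.
\end{theorem}

Neurons in one layer are straight on each linear region of the preceding layers. So nine pseudolines which form a non-stretchable pattern, with no other pseudoline passing through it, cannot all first appear in the same layer. We construct an arrangement in which every large set of pseudolines contains such a pattern. Together with Theorem \ref{thm:double}, this gives a hierarchy.

\begin{cor}\label{cor:hier}
For every $L\geq1$, some simple arrangement of $2(10L)^{14}$ pseudolines has an exact realization, but has none with at most $L$ layers.
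\end{cor}

\subsection{Idle neurons}

The strictest reading of our question asks that every neuron draw its own pseudoline. Then the answer is negative already in the plane.

\begin{theorem}\label{thm:idle}
There is a simple pseudoline arrangement which has no exact realization without idle neurons, at any depth.
\end{theorem}

The patterns used for Theorem \ref{thm:depth} force every layer to be narrow. A network with narrow layers then has too few weights to produce all local variants of the arrangement.

\subsection{Input dimension}

\begin{theorem}\label{thm:dim}
For each $d\geq3$ there is $c_d>0$ such that, for all large $n$, some simple arrangement of $n$ pseudohyperplanes in $\R^d$ has no realization of size less than $c_d\,n^{d/2}/\sqrt{\log n}$.
\end{theorem}

Depth and the number of idle neurons are unrestricted here. Every simple arrangement in $\R^1$ comes from one layer. Hence all simple arrangements in $\R^d$ have realizations with classes of bounded size if and only if $d\leq2$.

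\section{Conclusion and further directions}

Stretchability passes to subarrangements, and almost all pseudoline arrangements fail it. Exact realizability by a network has no forbidden subarrangement in the plane: any arrangement can be repaired by doubling. The failure of stretchability shows up instead in the number of layers, even when the face numbers are those of a single layer.

We have not settled whether every simple pseudoline arrangement has an \emph{exact} realization when idle neurons are allowed. This case lies between Theorems \ref{thm:double} and \ref{thm:idle}. It offers one weight per crossing, so our counting argument does not apply. We also leave open the worst-case depth, between the orders $n^{1/14}$ and $n$, and whether every simple arrangement in $\R^3$ has a realization of some size.

\appendix
\section{Mathematical Background and Proofs}

\subsection{Mathematical Background}

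We write $[n]=\{1,\dots,n\}$ and use the following known facts.

\begin{itemize}
\item \textbf{Nondegeneracy} \cite{Masden}. Outside a null set of parameters, the sign sequence of each $k$-cell of the canonical polyhedral complex has exactly $d-k$ zeros. Such networks are nondegenerate.

\item \textbf{Wiring diagrams} \cite{Goodman}, \cite[Chapter 6]{OM}. A \emph{wiring diagram} is a finite family of graphs of continuous piecewise linear functions over a compact interval, with distinct endpoints. Two wires meet at most once, they cross where they meet, and no three meet. Every simple pseudoline arrangement is represented by a wiring diagram in which all pairs cross. Given the coorientations, its sign vectors are determined by the initial order of the wires and the order of the crossings along each wire.

\item \textbf{Vertices and flips} \cite[Section 7.3]{OM}. In a simple arrangement in $\R^d$, exactly one sign vector vanishes on any given $d$ elements, and it has no other zero. We call it a \emph{vertex}. A bounded simplicial region has $d+1$ bounding elements, forming a set $S$, and has vertices $v_i$ vanishing on $S\setminus\{i\}$ for $i\in S$. These vertices agree outside $S$. \emph{Flipping} the region gives a simple arrangement in which the $i$th sign of each $v_i$ is reversed and the vertices are otherwise unchanged. Simplicial regions with no common vertex can be flipped independently.

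\item \textbf{Ringel's arrangement} \cite{Ringel}. There is a simple arrangement of nine pseudolines whose rank-three oriented matroid on those nine elements is not realizable.

\item \textbf{Warren's bound} \cite{Warren}. A list of $T$ real polynomials of degree at most $\Delta$ in $D$ variables takes at most $(4e\Delta T)^D$ sign vectors with no zero entry.
\end{itemize}

\subsection{New Definitions and Proofs}

We first record that idle neurons amount to skip connections. A \emph{reduced system} is a list of functions $f_1,\dots,f_N$, with layers $\lambda(1),\dots,\lambda(N)$, of the form
\begin{equation}\label{eq:red}
f_m=\ell_m+\sum_{\lambda(j)<\lambda(m)}w_{mj}\relu(f_j),\qquad \ell_m\text{ affine}.
\end{equation}
For $\tau\in\{0,1\}^N$, define affine functions recursively by $f_m^\tau=\ell_m+\sum_j w_{mj}\tau_jf_j^\tau$. Every affine piece of $f_m$ is of this form. The coefficients of $f_m^\tau$ are polynomials of degree at most $N$ in those of the system.

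\begin{lemma}\label{lem:reduced}
On $\Omega$, the working neurons of a network form a reduced system. Conversely, a reduced system on a bounded domain is computed by a network with the same layers, whose other neurons are positive on the closure of the domain. Layer $t$ needs $d+|\{j:\lambda(j)<t\}|$ such neurons.
\end{lemma}

\begin{proof}
If $g$ is idle, then $\relu(g)$ is $g$ or $0$ throughout $\Omega$. Substituting layer by layer gives \eqref{eq:red}. For the converse, add to layer $t$ a neuron $C+u$ for each $u$ which is an input coordinate or a function $\relu(f_j)$ with $\lambda(j)<t$. For large $C$ these neurons are positive, so they pass each $u$ on to the next layer.
\end{proof}

Next we turn drawings into networks. The coordinates in the plane are $(x,y)$.

\begin{defn}
A \textbf{layered drawing} is a wiring diagram $h_1,\dots,h_N:[0,X]\to\R$, with layers $\lambda(m)$, in which $h_m$ has breakpoints only at crossings with wires of lower layers. At a crossing of $h_m$ and $h_j$ over $x$ with $\lambda(j)<\lambda(m)$, the \textbf{refraction} is
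$$\rho=\frac{h_m'(x-)-h_j'(x)}{h_m'(x+)-h_j'(x)}.$$
\end{defn}

Here $h_j$ is affine near $x$, since no third wire passes through the crossing.

\begin{lemma}\label{lem:network}
Suppose every refraction of a layered drawing satisfies $|\rho-1|\leq\eta:=7^{-N}$. Then there is a reduced system with the same layers such that $f_m(x,y)$ has the sign of $y-h_m(x)$ for $0\leq x\leq X$. The zero sets of every sufficiently close system form a wiring diagram with the same initial order and crossing orders.
\end{lemma}

\begin{proof}
By induction on layers we construct
\begin{equation}\label{eq:small}
f_m=y-b_m(x)+\sum_{\lambda(j)<\lambda(m)}w_{mj}\relu(\pm f_j),\qquad\sum_j|w_{mj}|\leq\tfrac13,
\end{equation}
where $b_m$ is the first affine piece of $h_m$. This is a reduced system because $\relu(-f)=\relu(f)-f$. The bound on the weights gives, inductively, $\frac12\leq\partial_yf_m^\tau\leq\frac32$ for every $\tau$. It therefore suffices to make $f_m$ vanish on the graph $\Gamma$ of $h_m$.

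Let $\Gamma$ cross the wires $j_1,\dots,j_k$ of lower layers over $x_1<\dots<x_k$, and put $x_{k+1}=X$. Let $u_i=\relu(\pm f_{j_i})$, with the sign for which $u_i$ vanishes on $\Gamma$ before $x_i$. We choose weights successively so that
$$g_i=y-b_m(x)+w_1u_1+\dots+w_iu_i$$
vanishes on $\Gamma$ up to $x_{i+1}$. This holds for $i=0$. Write $W_i=|w_1|+\dots+|w_i|$, and suppose that $g_{i-1}$ has been found with $W_{i-1}\leq\frac13$.

Put $j=j_i$. Near the $i$th crossing, $f_j$ is affine and $g_{i-1}$ is affine on each side of wire $j$. By continuity, on the two sides we can write
$$g_{i-1}=\varphi(x)+a^{\pm}(y-h_j(x))$$
with the same affine $\varphi$. Here $a^-$ belongs to the side from which $\Gamma$ arrives, and $|a^\pm-1|\leq\frac32W_{i-1}$. A function of this form which vanishes on the incoming segment of $\Gamma$ vanishes on the outgoing one exactly when $a^+=\rho a^-$.

Adding $w_iu_i$ leaves $\varphi$ and $a^-$ unchanged, and changes $a^+$ by $\pm w_i\partial_yf_j$. So one value of $w_i$ achieves this equality, and it satisfies
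$$|w_i|\leq2|a^+-\rho a^-|\leq6W_{i-1}+3\eta.$$
The function $g_i$ is affine along $\Gamma$ between $x_i$ and $x_{i+1}$, so it vanishes there. Finally, $W_i\leq7W_{i-1}+3\eta$ gives $W_i\leq7^i\eta/2<\frac13$. Take $f_m=g_k$.

After a small perturbation, all $\partial_yf_m^\tau$ remain positive. The zero sets are then graphs uniformly close to the old ones, so two of them can meet only near an old crossing. There they still exchange order. Their slopes are close to the old one-sided slopes, so their difference is strictly monotone, and they cross exactly once.
\end{proof}

To verify a drawing, it is enough to check the order of the intended crossings.

\begin{lemma}\label{lem:order}
Let $\mathcal W$ be a wiring diagram with wires numbered $1,\dots,N$ in any way. Let $h_1,\dots,h_N$ be continuous functions on $[0,X]$ whose values at $0$ and at $X$ are ordered as the ends of $\mathcal W$. Suppose that each crossing $\{i,j\}$ of $\mathcal W$ is assigned a point $x_{ij}\in(0,X)$ such that:
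\begin{enumerate}
\item $h_i(x_{ij})=h_j(x_{ij})$;
\item the $x_{ij}$ increase strictly along each wire of $\mathcal W$;
\item $h_m$ is piecewise linear, with breakpoints only at the $x_{mj}$ with $j<m$.
\end{enumerate}
Then the graphs form a wiring diagram with exactly these crossings.
\end{lemma}

\begin{proof}
Enclose the graphs in a rectangle over $[0,X]$. We show by induction that the first $m$ graphs subdivide it as the first $m$ wires do, and that each region is a convex polygon whose sides are its edges in the subdivision.

Wire $m$ passes through a sequence of edges and regions of the first $m-1$ wires. It visits no region twice, since it crosses no wire twice. By the order hypotheses, the points of $h_m$ over $0$, over the $x_{mj}$ with $j<m$, and over $X$ lie in the relative interiors of the corresponding edges. Consecutive points thus lie on different sides of one convex polygon. The segment joining them runs through its interior and cuts it into two polygons of the required kind.
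\end{proof}

Now represent $\A$ by a wiring diagram, with the wires numbered $1,\dots,n$ from bottom to top at the left. Wire $m$ crosses each wire $j<m$ downward, and these crossings cut wire $m$ into \emph{pieces}. Every crossing $v$ of wires $j<m$ lies in the interior of a piece $s$ of wire $j$, ends a piece $t$ of wire $m$, and starts the next piece $t'$. We call $(s,t,t')$ the \emph{pieces at} $v$.

We assign a number $\alpha$ to each point where a piece starts, and a number $\beta$ to each point where a piece ends. A piece inherits $\alpha$ from its start and $\beta$ from its end. The left end of wire $i$ has $\alpha=-i$, and its right end has $\beta=-i$. Put $\delta_j=(n+1)^{-j}$. If $v_1,\dots,v_k$ are the crossings interior to a piece $s$ of wire $j$, from left to right, set
\begin{equation}\label{eq:labels}
\alpha(v_i)=\alpha(s)-i\,\delta_j,\qquad\beta(v_i)=\beta(s)-(k+1-i)\,\delta_j.
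\end{equation}
This is a recursion on $j$, since each endpoint of $s$ is an end of the wire or is interior to a piece of a lower-numbered wire.

\begin{lemma}\label{lem:labels}
The pieces $(s,t,t')$ at every crossing satisfy
$$\alpha(t)-\alpha(s)<\beta(t)-\beta(s)<0,\qquad\beta(t')-\beta(s)<\alpha(t')-\alpha(s)<0.$$
\end{lemma}

\begin{proof}
Let $Z$ be a region of the first $j$ wires, inside a rectangle enclosing the diagram. An \emph{entrance} of $Z$ is a point where a later wire enters it. Entrances lie on the left side or the upper boundary of $Z$. Order them up the left side and then rightward along the upper boundary. We claim that their $\alpha$-values are strictly decreasing integer multiples of $\delta_j$.

This holds for $j=0$. Suppose a piece $s$ of wire $j$ cuts a region $Z$ of the first $j-1$ wires into an upper part $Z^+$ and a lower part $Z^-$. Later wires cross $s$ downward. So the entrances of $Z^+$ are those of $Z$ after the start of $s$. The entrances of $Z^-$ are those of $Z$ before the start of $s$, followed by $v_1,\dots,v_k$. The claim follows from \eqref{eq:labels}.

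In particular, every entrance of $Z^+$ has $\alpha\leq\alpha(s)-\delta_{j-1}$. The same bound holds for every piece of a later wire inside $Z^+$, by induction on the number of its wire. Indeed, such a piece starts either at an entrance of $Z^+$ or on a piece of a lower-numbered wire inside $Z^+$, and in the second case \eqref{eq:labels} lowers $\alpha$.

The piece $t$ reaches $s$ from above and crosses none of the first $j$ wires, so it lies in $Z^+$. Hence
$$\alpha(t)-\alpha(s)\leq-\delta_{j-1}<-k\delta_j\leq\beta(t)-\beta(s)<0.$$
Rotating the diagram by a half turn preserves the numbering convention, exchanges $\alpha$ with $\beta$, and exchanges $t$ with $t'$. This gives the other two inequalities.
\end{proof}

The \emph{double} of the diagram replaces wire $m$ by two close disjoint copies, an upper one $(m,1)$ and a lower one $(m,2)$. In the \emph{twisted double}, the two copies of each wire also cross once, to the right of all the crossings of the double. The twisted double is a simple arrangement of $2n$ pseudolines.

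\begin{lemma}\label{lem:draw}
For every $\eta>0$, the double and the twisted double have layered drawings in which both copies of wire $m$ are in layer $m$ and every refraction satisfies $|\rho-1|<\eta$.
\end{lemma}

\begin{proof}
Let $K$ be large, and write $a\ll b$ if $a/b\to0$ as $K\to\infty$. For a piece $s$, put $P_s=K^{\alpha(s)}$, $Q_s=K^{\beta(s)}$ and $x_s=P_s/Q_s$. Define two parallel lines
$$\Lambda_{s,e}:\quad y=Q_sx-eP_s,\qquad e=1,2.$$
By Lemma \ref{lem:labels}, the pieces at each crossing satisfy
\begin{equation}\label{eq:scales}
\frac{P_t}{P_s}\ll\frac{Q_t}{Q_s}\ll1,\qquad\frac{Q_{t'}}{Q_s}\ll\frac{P_{t'}}{P_s}\ll1,\qquad\text{and so}\qquad x_t\ll x_s\ll x_{t'}.
\end{equation}

The curve $(m,e)$ starts at $x=0$ and follows $\Lambda_{t,e}$ for each piece $t$ of wire $m$ in turn. At a crossing $v$ with pieces $(s,t,t')$, it leaves $\Lambda_{t,e}$ where that line meets $\Lambda_{s,1}$. It then runs straight to the point where $\Lambda_{t',e}$ meets $\Lambda_{s,2}$. By \eqref{eq:scales}, the abscissas of these two points are
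\begin{align}
\xi_1(v,e)&=\frac{P_s-eP_t}{Q_s-Q_t}=x_s\left(1+(1+o(1))\frac{Q_t}{Q_s}\right),\label{eq:in}\\
\xi_2(v,e)&=\frac{2P_s-eP_{t'}}{Q_s-Q_{t'}}=x_s\left(2-(e+o(1))\frac{P_{t'}}{P_s}\right).\label{eq:out}
\end{align}
If $s$ belongs to wire $j$, these are the intended crossings of $(m,e)$ with $(j,1)$ and $(j,2)$. We check the hypotheses of Lemma \ref{lem:order}, numbering the curves by layer.

\emph{Order within a piece.} Let $v_1,\dots,v_k$ be the crossings interior to $s$. By \eqref{eq:labels}, passing from $v_i$ to $v_{i+1}$ multiplies $Q_t$ by $K^{\delta_j}$ and divides $P_{t'}$ by $K^{\delta_j}$. Also, both exact fractions above decrease with $e$. For $r=1,2$ and large $K$ we obtain
$$\xi_r(v_1,2)<\xi_r(v_1,1)<\xi_r(v_2,2)<\xi_r(v_2,1)<\cdots.$$
This is the order along $(j,r)$ in the double, since the lower copy of a descending wire arrives first.

\emph{Order between pieces.} Follow $(m,e)$ through $t$ and $t'$. Its crossings interior to $t$ have abscissas asymptotic to $ex_t$. Its next two have abscissas asymptotic to $x_s$ and $2x_s$. Those interior to $t'$ have abscissas asymptotic to $ex_{t'}$. Since $x_t\ll x_s\ll x_{t'}$ at every crossing, the abscissas increase along the whole curve. In particular, the curve is a graph.

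\emph{Order at the ends.} The curve $(m,e)$ starts at height $-eK^{-m}$ and has final slope $K^{-m}$, with $(m,1)$ ending above $(m,2)$. These give the right orders at $0$ and at any large $X$.

Lemma \ref{lem:order} now shows that we have a layered drawing of the double. It remains to estimate the refractions. At $v$, the incoming and outgoing slopes $Q_t$ and $Q_{t'}$ are $o(Q_s)$. By \eqref{eq:in} and \eqref{eq:out}, the endpoints of the connecting segment have heights $Q_s\xi_1-P_s=o(P_s)$ and $Q_s\xi_2-2P_s=o(P_s)$. Their horizontal distance is $(1+o(1))x_s$, so this segment also has slope $o(Q_s)$. The two lines being crossed have slope $Q_s$. Hence both refractions tend to $1$, and we fix $K$ large enough.

For the twisted double, repeat the construction with the slope of $\Lambda_{s,2}$ increased by $\theta>0$ whenever $s$ is the last piece of a wire. For small $\theta$, the finitely many strict inequalities above persist. The two copies now meet, without bending, at $x=P_s/\theta$, beyond all the old crossings. Enlarge $X$ and apply Lemma \ref{lem:order} again.
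\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:double}]
Apply Lemma \ref{lem:draw} with $\eta=7^{-2n}$, and then Lemma \ref{lem:network}. Negate functions as needed to match the coorientations of $\A$, which keeps the system reduced. Let $\Omega$ be an open rectangle over $(0,X)$ tall enough to enclose the drawing. Lemma \ref{lem:reduced} gives a network whose layer $t$ has two working neurons and $2t$ idle ones.

Under a small perturbation of its parameters, the idle neurons stay positive and the coefficients of the reduced system change little. By Lemma \ref{lem:network} the diagram is unchanged, so we may take the network to be nondegenerate. Choosing one copy of each wire always gives back the diagram of $\A$. Thus the double proves (1), and the twisted double proves (2).
\end{proof}

We turn to the lower bound on depth.

\begin{defn}
A set $S$ of nine pseudolines in a simple arrangement is an \textbf{isolated Ringel set} if it forms Ringel's arrangement and each pseudoline outside $S$ has all $36$ vertices of $S$ on the same side.
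\end{defn}

\begin{lemma}\label{lem:ringel}
Suppose that a network and classes $B_i$ satisfy (R1), and let $\mu(i)$ be the least layer meeting $B_i$. Then $\mu$ is not constant on any isolated Ringel set.
\end{lemma}

\begin{proof}
Suppose $\mu=t$ on such a set $S$, and choose $f_i\in B_i$ in layer $t$ for each $i\in S$. For distinct $i,j\in S$, choose a common zero $p_{ij}\in\Omega$ of $f_i$ and $f_j$. By (R1), for $k\neq i,j$, every neuron of $B_k$ has at $p_{ij}$ the $k$th sign of the unique vertex of $\A$ vanishing at $i$ and $j$.

Each working neuron in a layer below $t$ belongs to a class outside $S$. It therefore has the same sign at all $36$ points. By \eqref{eq:red}, there are affine functions $g_i$ which agree with the $f_i$ at those points.

Any three functions $g_i,g_j,g_k$ are linearly independent, since their values at $p_{jk},p_{ik},p_{ij}$ form a nonsingular diagonal matrix. The $g_i$ thus realize a uniform oriented matroid of rank three. Its cocircuits are the sign vectors at the $p_{ij}$ and their negatives. These are the cocircuits of Ringel's arrangement, a contradiction.
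\end{proof}

\begin{lemma}\label{lem:grid}
For $M\geq10$ and $n=M^{14}$, there is a simple arrangement of $n$ pseudolines in which every set of $10n/M$ pseudolines contains an isolated Ringel set. For large $M$, it can be chosen with at least $c\,n^2/\log n$ vertex-disjoint triangular regions whose flips preserve this property. Here $c>0$ is absolute.
\end{lemma}

\begin{proof}
Put $C=M^{11}$ and $R=M^{13}$. Start from the $n=MR$ lines $y=ax+b$ with $(a,b)\in[M]\times[R]$. Call an integer point $(x,y)$ \emph{heavy} if $1\leq x\leq C$ and $MC<y\leq R$. Each heavy point lies on exactly $M$ lines, and each line contains at most $C$ heavy points. The total number of incidences is $MC(R-MC)=Cn-CR$.

Let $U$ be a set of $10R$ lines. It accounts for at least $Cn-CR-C(n-10R)=9CR$ incidences. Heavy points on at most eight lines of $U$ account for at most $8CR$ of these. So at least $CR/M$ heavy points lie on nine or more lines of $U$.

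At each heavy point, select nine of its lines uniformly and independently. The probability that no selected set lies in $U$ is at most
$$(1-M^{-9})^{CR/M}\leq\exp(-CR/M^{10})=\exp(-n).$$
There are at most $2^n$ sets $U$. We can therefore fix a selection for which every $U$ contains a selected set.

Next we find triple points. Take a prime $p\in(M/3,2M/5]$ and positive integers $q\leq R/4$, $a\leq M/5$ and $b\leq R/2$, with $p\nmid q$. The lines indexed by $(a,b)$, $(a+p,b+q)$ and $(a+2p,b+2q)$ meet at a point with $x=-q/p$, which is not heavy. No other line passes through it, since $a-p<1$ and $a+3p>M$. The point determines $(p,q,a,b)$. By the prime number theorem, for large $M$ there are at least $c\,n^2/\log n$ such points.

Surround the heavy points and these triple points by disjoint small boxes. Each box is met only by the lines through its center, which enter on the left and leave on the right in reverse order. Perturb the lines into general position, with distinct slopes, so slightly that this remains true. Each box of a triple point now contains a triangular region.

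Inside a heavy box we may substitute any wiring diagram in which all pairs cross. Choose one by first making the nine selected wires concurrent, with no other multiple crossing, and then replacing a small neighborhood of their common point by Ringel's arrangement. Each selected set becomes an isolated Ringel set. The flips take place in other boxes and do not affect this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth} and Corollary \ref{cor:hier}]
Use the arrangement of Lemma \ref{lem:grid}. By Lemma \ref{lem:ringel}, each value of $\mu$ is taken fewer than $10n/M$ times, so $\mu$ takes more than $M/10$ values.

For the corollary, take $M=10L$ and form the twisted double. It has an exact realization by the proof of Theorem \ref{thm:double}. In any exact realization of it, the pairs of copies are classes satisfying (R1) for the original arrangement. So there are more than $L$ layers.
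\end{proof}

The last two theorems rest on a count. A network has exponentially many possible activation patterns, but we will need to inspect only one for each flip. Number the working neurons of a realization $1,\dots,N$. Its \emph{format} records their classes, the relative order of their layers, and the signs occurring in (R2).

\begin{lemma}\label{lem:count}
Let a simple arrangement in $\R^d$ have $T$ vertex-disjoint bounded simplicial regions, and consider the $2^T$ arrangements obtained by flipping subsets of them. Fix a format of size $N$ and a set of $D$ coefficients in \eqref{eq:red}. At most $(4e(2d+1)NT)^D$ of these arrangements have a realization of that format whose reduced system has all other coefficients zero.
\end{lemma}

\begin{proof}
For each of the $T$ regions, we find a polynomial of degree at most $(2d+1)N$ in the $D$ coefficients which is nonzero at every such realization, and whose sign tells whether the region is flipped. Warren's bound then gives the result.

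Let $S$ be the set of elements bounding the region. For each $j\in S$, choose a neuron $g_j\in B_j$ of least layer. Let $g_i$ have the greatest layer $t$ among the chosen neurons. These choices depend only on the format. In a realization, let $p\in\Omega$ be a common zero of the $d$ neurons $g_j$ with $j\neq i$. By (R1), $g_i(p)$ is nonzero, and its sign tells whether the region is flipped.

The sign at $p$ of each working neuron in a layer below $t$ is known in advance:
\begin{itemize}
\item For a class outside $S$, it is given by (R1) and is unaffected by the flips.
\item For a class $B_j$ with $j\in S\setminus\{i\}$, it is zero for $g_j$ and is given by the format for the other members.
\item The class $B_i$ has no member below layer $t$.
\end{itemize}
Let $\tau$ be $1$ on those of these neurons which are positive at $p$, and $0$ elsewhere. Then $\tau$ depends only on the region and the format, and $g_j(p)=g_j^\tau(p)$ for all $j\in S$.

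The gradients of the $g_j^\tau$ with $j\neq i$ are linearly independent. Otherwise these functions would vanish on a line through $p$. On a short segment of that line about $p$, induction on layers shows that every working neuron $f$ of layer at most $t$ equals $f^\tau$. Indeed, the $g_j$ with $j\neq i$ stay zero, and the other working neurons below layer $t$ keep their nonzero signs. Then $d$ neurons vanish on a segment, contrary to nondegeneracy.

Let $G$ be the $d\times d$ matrix whose rows are these gradients. Let $H$ be the $(d+1)\times(d+1)$ coefficient matrix of all the $g_j^\tau$, obtained by adding the row of $g_i^\tau$ and the column of constant terms. Eliminating the last row gives $\det H=g_i(p)\det G$. So $\det H\cdot\det G$ is the required polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:idle}]
Consider the $2^T$ arrangements given by Lemma \ref{lem:grid}, where $T\geq c\,n^2/\log n$ and $T\leq n^2$. In an exact realization of one of them without idle neurons, Lemma \ref{lem:ringel} shows that every layer has fewer than $10n/M$ neurons. The network is itself a reduced system, with weights only between consecutive layers. Once its format is fixed, it has $D\leq n(10n/M+1)$ coefficients.

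Number the neurons by their pseudolines, so that there are at most $n^n$ formats. By Lemma \ref{lem:count}, the number of arrangements realized in this way is at most
$$n^n(20e\,n^3)^{n(10n/M+1)}=\exp\big(O(n^{2-1/14}\log n)\big).$$
For large $M$ this is less than $2^T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Put $k=\lfloor n/(2d)\rfloor$. Take the hyperplanes $x_i=a$ for $i\in[d]$ and $a\in[k]$, and the hyperplanes $x_1+\dots+x_d=b$ for $b\in[dk]$. Add hyperplanes missing $[0,k+1]^d$ to bring their number to $n$.

Each point of $[k]^d$ lies on exactly $d+1$ hyperplanes, any $d$ of which have independent normals. A small perturbation into general position turns these points into $T=k^d$ vertex-disjoint simplicial regions.

Suppose all $2^T$ flipped arrangements have realizations of size at most $N$, where $n\leq N\leq n^d$. There are at most $N\,n^NN^N2^{N^2}$ formats, and each has at most $N(N+d+1)$ coefficients. Lemma \ref{lem:count} gives $2^T\leq\exp(C_dN^2\log n)$ for a constant $C_d$. Since $T\geq(n/4d)^d$ for large $n$, it follows that $N\geq c_d\,n^{d/2}/\sqrt{\log n}$.
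\end{proof}

\end{document}
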